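\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lopt}{\mathrm{LOPT}}
\newcommand{\cs}{\mathrm{CSC}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\probe}{\mathrm{Probe}}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{thmi}[theorem]{Theorem (Informal)}

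\title{A Reductions Approach to Private Fair Optimization\\ at Polylogarithmic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained group-objective optimization, one minimizes a convex function of $K$ group losses subject to a convex constraint on those losses. For a class of VC dimension $d$, Alabi (2019) gives an $(\eps,\delta)$-differentially private reduction to linear optimization that reaches accuracy $\alpha$ from $\tilde O(K^4d/(\eps\alpha^3))$ examples. It requires a private linear optimizer, which is implemented by the exponential mechanism and is in general inefficient.

We show that $\tilde O(Kd/(\eps\alpha))$ examples suffice, and that this bound is attained in polynomial time given only an exact \emph{non-private} cost-sensitive classification oracle. For small $\alpha$ we prove a matching lower bound of $\Omega(Kd/(\eps\alpha))$ against all private algorithms. The reductions approach therefore costs at most polylogarithmic factors in worst-case sample complexity.

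Our main tool is an oracle-efficient private selection algorithm over any subset of $\{\pm1\}^m$ whose error is within a factor $O(\log^4m)$ of that of the exponential mechanism under concentrated differential privacy. We also obtain improved bounds for equalized odds, and an oracle-efficient private binary classifier that uses public unlabeled data and has nearly optimal sample complexity, as asked for by Block, Bun, Desai, Shetty and Wu (2024).
\end{abstract}

\tableofcontents

\section{Introduction}

Enforcing a group-fairness constraint requires access to sensitive attributes, which are often the data that most need protection. Differential privacy~\cite{DMNS06} provides such protection. The reductions approach~\cite{ABDLW18,AIK18} enforces the constraint by repeatedly calling an existing solver for linear objectives. Jagielski et al.~\cite{JKM19} and Alabi~\cite{Ala19} combined the two, and Alabi asked what the combination costs, both in examples and in computation.

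Those works leave a gap on each count. Their sample bounds exceed the known lower bounds by polynomial factors. They also require the solver itself to be private, and their general construction of such a solver enumerates all labelings of the data. We close both gaps up to logarithmic factors.

\paragraph{Notation Setup}
A dataset $D=\{(x_i,a_i,y_i)\}_{i=1}^n\in(\calX\times\calA\times\calY)^n$ lists features, sensitive attributes and labels. Each decision $c$ in a set $\calC$ has a loss vector $\ell(c,D)\in[0,1]^K$, and the set of these vectors is compact. The loss has \emph{sensitivity} $\Delta$ if $\norm{\ell(c,D)-\ell(c,D')}\le\Delta$ for all $c$ and all neighboring $D,D'$. Unmarked norms are Euclidean for vectors and spectral for matrices. In~\cite{Ala19}, $\ell$ is an \emph{average loss}, that is, the mean of $n$ per-example vectors in $[0,1]^K$. In that case $\Delta=\sqrt K/n$.

Suppose that $\calC$ consists of classifiers $\calX\to\{\pm1\}$. We call $\ell$ a \emph{classification loss} if, for each $D$, it is an explicitly given affine function of the labeling $(c(x_1),\dots,c(x_n))$. This includes every average loss whose $i$th term depends on $c$ only through $c(x_i)$. For these losses we treat the features as public, as do~\cite{JKM19,Ala19}. Our algorithms protect the pair $(a_i,y_i)$, and our lower bound holds even if only $a_i$ is protected.

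\paragraph{Definitions}
A \emph{randomized decision} is a finitely supported distribution on $\calC$. Its loss vector is the expected loss vector.

\begin{definition}[Constrained Group-Objective Optimization, CGOO~\cite{AIK18,Ala19}]
Let $f,g:[0,1]^K\to\reals$ be convex and $1$-Lipschitz, and let $\alpha\in(0,1]$. Put $\opt=\min\{f(\ell(c,D)):g(\ell(c,D))\le0\}$. An algorithm solves CGOO if, whenever this program is feasible, it returns with probability at least $9/10$ a decision $\tilde c$ with
\[
f(\ell(\tilde c,D))\le\opt+\alpha,\qquad g(\ell(\tilde c,D))\le\alpha .
\]
Here $c$ and $\tilde c$ range over randomized decisions, as they do for the iterative algorithms of~\cite{JKM19,Ala19}. In \emph{deterministic} CGOO, both range over $\calC$.
\end{definition}

Privacy is required on all datasets, feasible or not. We account for it using zero-concentrated differential privacy (zCDP), reviewed in Section~\ref{sec:prelim}.

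\begin{definition}[Oracles]
An $\lopt(\rho,\tau,\beta)$ oracle takes a vector $w$ with $\norm w\le1$ and is $\rho$-zCDP for each such $w$. With probability at least $1-\beta$, it returns $\tilde c\in\calC$ with $\ip{w,\ell(\tilde c,D)}\le\min_c\ip{w,\ell(c,D)}+\tau$.

A $\cs$ (cost-sensitive classification) oracle takes points $x_1,\dots,x_m$ and weights $u\in\reals^m$, and returns a classifier in $\argmax_{c\in\calC}\sum_iu_ic(x_i)$. It has no privacy guarantee.
\end{definition}

\subsection{Summary of Results}

Let $d\ge1$ bound the VC dimension of $\calC$. The notation $\tilde O$ hides polylogarithmic factors, including those in $1/\delta$.

\begin{enumerate}
\item \textbf{Sample complexity.} We improve the bound $\tilde O(K^4d/(\eps\alpha^3))$ of~\cite[Corollary 5.11]{Ala19} to $\tilde O(Kd/(\eps\alpha))$.
\item \textbf{Fewer private subproblems.} We improve the $O(K^4/\alpha^2)$ calls to $\lopt$ of~\cite[Theorem 5.9]{Ala19} to $O(K\log(2K/\alpha))$.
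\item \textbf{No private solver is needed.} We implement $\lopt$ in polynomial time from $\cs$, with nearly the accuracy of the exponential mechanism.
\item \textbf{Lower bound.} We prove a lower bound of $\Omega(Kd/(\eps\alpha))$. The $(\eps,\delta)$ lower bound in~\cite{Ala19}, for a different instance, is $\Omega(\sqrt K/(\eps\alpha))$.
\end{enumerate}

\begin{thmi}
For average classification losses, an $(\eps,\delta)$-differentially private algorithm solves CGOO from $n=\tilde O\big(\frac{Kd}{\eps\alpha}\big)$ examples, in polynomial time given a $\cs$ oracle.
\end{thmi}

\begin{thmi}
If $d\ge2\log_2K$ and $\alpha\le1/(40\sqrt K)$, then every $(\eps,\delta)$-differentially private algorithm for this problem needs $n=\Omega\big(\frac{Kd}{\eps\alpha}\big)$, regardless of its running time.
\end{thmi}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:lower}. We also sharpen the pure-privacy result of~\cite[Theorem 5.2]{Ala19}. For convex problems in $P$ dimensions, Theorem~\ref{thm:exp} replaces $O(KP/(\eps\alpha^2))$ by $O(\sqrt K(P+\log(2K/\alpha))/(\eps\alpha))$, and it gives the analogous improvement for VC classes.

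Running times are measured in real arithmetic, with access to Gaussian samples and to values and subgradients of $f$ and $g$. The privacy of the oracle-efficient algorithm relies on the $\cs$ oracle being exact, as it does for the basic algorithms of~\cite{NRW19,BBDSW24}.

\subsection{Techniques}

\textbf{Soft cuts.} Gradient methods need polynomially many rounds in $1/\alpha$, and each round uses privacy budget. We instead run a cutting-plane method on the $K$-dimensional weight vector. The noise that we can afford is large enough to invalidate individual cuts, so we down-weight a half-space rather than discard it. We use no penalty multiplier, and hence avoid the factor $\sqrt K/\alpha$ by which that multiplier inflates the sensitivity in~\cite{Ala19}.

\textbf{Selection from optimal values.} The maximizer of a linearly perturbed score is unstable, but the maximum \emph{value} has low sensitivity. From such values we privately estimate the mean of a randomly perturbed maximizer. One estimate is far too noisy to identify a decision. We therefore add it to the score as a linear term, which pulls the next maximizer toward the previous one and permits a more accurate estimate. Doubling the strength of this feedback identifies a good decision after $O(\log^2m)$ estimates.

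\subsection{Applications}

\subsubsection{Case Study: Equalized Odds}
Suppose that each (attribute, label) pair accounts for at least a fraction $q$ of the data. The guarantee of Jagielski et al., as restated in~\cite[Appendix C]{Ala19}, gives excess error $\alpha$ from $\tilde O(B^2|\calA|d/(q^2\eps\alpha^2))$ examples. Here $B$ bounds the dual variables, and the fairness constraint may be exceeded by about $1/B$. Corollary~\ref{cor:eo} makes both errors at most $\alpha$ from $\tilde O(\sqrt{|\calA|}\,d/(q\eps\alpha))$ examples. It needs neither a private oracle nor a smoothed constraint.

\subsubsection{Case Study: Learning with Public Unlabeled Data}
Block et al.~\cite{BBDSW24} gave oracle-efficient private learners that use public unlabeled examples. Their specialized binary classifier needs a number of private examples quadratic in $d$, and their general learner has a high-degree dependence on $1/\alpha$. They asked whether optimal sample complexity can be attained oracle-efficiently. Corollary~\ref{cor:semi} uses $O(d/\alpha^2)+\tilde O(d/(\eps\alpha))$ private examples. This answers their question, up to logarithmic factors, for binary classification under $(\eps,\delta)$-privacy.

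\section{Related Work}

\textbf{Private Fair Learning}: The closest works are~\cite{JKM19,Ala19}, which give the best previous bounds that we know of for general VC classes. Later gradient-based methods~\cite{LGR23,YCMBP25} train differentiable models. For non-convex problems they guarantee approximate stationarity rather than near-optimality.

\textbf{Oracle-Efficient Privacy}: For classes with a separator set of size $m$, Neel, Roth and Wu~\cite{NRW19} optimize a sensitivity-one score with error $O(m^{3/2}\sqrt{\log(1/\delta)}/\eps)$. In that setting Theorem~\ref{thm:select} replaces $m^{3/2}$ by $\log|\calC|\cdot\log^4(2m)$, where $\log|\calC|\le m$. Block and Shetty~\cite{BS25} obtain optimal rates when distinct hypotheses are well separated. We cannot assume this, since two labelings may differ at a single point. The idea of averaging perturbed maximizers, adding noise and projecting back to the class is due to Block et al.~\cite{BBDSW24}. Our contribution is the feedback loop around this step and its analysis.

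\textbf{Selection by Gaussian Noise}: Answering a question of Steinke, Leeman and Manurangsi~\cite{LM25} nearly match the exponential mechanism using only Gaussian answers to low-sensitivity queries. Their queries optimize over arbitrary subsets of the candidates, which a $\cs$ oracle does not provide. Like them, we first randomize in order to create a gap. Our use of random linear perturbations is inspired by the isolation lemma~\cite{MVV87}, and our feedback by stochastic localization~\cite{Eld13}. The gradient estimator is the standard one for Gaussian smoothing~\cite{NS17}.

\textbf{Optimization Tools}: Without privacy, it is classical that cutting planes need only $\tilde O(K)$ oracle calls; see~\cite{BV04}. Log-concave density updates were used to tolerate corrupted cuts in~\cite{PPS22}. We choose target points in the manner of response-based approachability~\cite{BSh15}. Theorem~\ref{thm:exp} uses the level-set reformulation of a constrained program~\cite{LNN95}, and Lemma~\ref{lem:mix} is stochastic saddle-point mirror descent~\cite{NJLS09}.

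\textbf{Lower Bounds}: Our construction forces the algorithm to solve many selection problems at once, a task shown to be costly by Steinke and Ullman~\cite{SU17}. The proof is a Hadamard reconstruction argument in the style of~\cite{DY08}.

\section{Preliminaries and Notation}\label{sec:prelim}

Logarithms are natural unless marked otherwise, and $C$ denotes a sufficiently large absolute constant.

\subsection{Differential Privacy}

A mechanism $\mathcal M$ is $(\eps,\delta)$-differentially private if $\pr[\mathcal M(D)\in S]\le e^\eps\pr[\mathcal M(D')\in S]+\delta$ for all events $S$ and all neighbors $D,D'$. It is $\rho$-zCDP if, for all neighbors and all $p>1$, the R\'enyi divergence of order $p$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $p\rho$.

\begin{lemma}[\cite{BSt16}]
The parameter $\rho$ adds under adaptive composition and is preserved by post-processing. Adding $\calN(0,s^2I)$ noise to a vector of sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP. An $(\eps,0)$-private mechanism is $\eps^2/2$-zCDP. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private.
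\end{lemma}

For $\eps,\delta\in(0,1]$, it therefore suffices to achieve $\rho$-zCDP with
\begin{equation}\label{eq:rho}
\rho=\frac{\eps^2}{9\log(e/\delta)} .
\end{equation}

\begin{lemma}[Exponential Mechanism~\cite{MT07,BST14}]\label{lem:em}
An objective of sensitivity $\Delta$ on a finite set $S$ can be minimized with $(\eps,0)$-privacy to within $2\Delta\log(|S|/\beta)/\eps$, with probability at least $1-\beta$. For a convex objective on a convex body in $\reals^P$, the same holds with error $O(\Delta(P+\log(1/\beta))/\eps)$.
\end{lemma}

\subsection{Log-Concave and Gaussian Distributions}

Call $\bar w$ a \emph{center} of a distribution $\pi$ on $\reals^K$ if $\pr_{w\sim\pi}[\ip{w,a}\le\ip{\bar w,a}]\ge1/3$ for every $a$. A log-concave real random variable of variance one has density at most $1$, and has mass at least $1/e$ on each side of its mean~\cite{LV07}. So if $\pi$ is log-concave, every point within Mahalanobis distance $1/30$ of its mean is a center. By Markov's inequality, the average of $O(K/\beta)$ samples is a center with probability at least $1-\beta$. Log-concave sampling~\cite{LV07} thus computes centers of the densities used below in polynomial time.

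\begin{lemma}\label{lem:gauss}
Let $V\subset\reals^m$ be finite, and let $b\in\reals^m$, $\sigma,\lambda>0$ and $\xi\sim\calN(0,I)$. Then
\[
\E\max_{c\in V}\Big[\sigma\ip{\xi,c-b}-\frac\lambda2\norm{c-b}^2\Big]\le\frac{\sigma^2}{\lambda}\log|V| .
\]
\end{lemma}
\begin{proof}
Let $Y_c$ be the bracketed quantity and let $\eta=\lambda/\sigma^2$. Then $\E e^{\eta Y_c}=1$. By Jensen's inequality, $\E\max_cY_c\le\eta^{-1}\log\sum_c\E e^{\eta Y_c}=\eta^{-1}\log|V|$.
\end{proof}

\section{Constrained Group-Objective Optimization via Soft Cuts}

The following deterministic lemma controls the number of rounds of our reduction. Given $\tau>0$ and $a_1,a_2,\ldots\in\reals^K$, define log-concave functions on the unit ball by
\begin{equation}\label{eq:pi}
\pi_t(w)=\exp\Big(-\sum_{j<t}\max\big\{0,\;3-\ip{w,a_j}/\tau\big\}\Big).
\end{equation}
A center of $\pi_t$ means a center of the corresponding normalized density.

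\begin{lemma}\label{lem:cuts}
Let $0<\tau\le1/10$ and $T>10K\log(\sqrt K/\tau)$. Let $a_t=b_t+\zeta_t$ for $t\in[T]$, where $\norm{b_t}\le\sqrt K$ and the matrix with columns $\zeta_t$ has norm at most $\tau\sqrt T/10$. Suppose that, for each $t\in[T]$, some center $w_t$ of $\pi_t$ satisfies $\ip{w_t,a_t}\le2\tau$. Then some convex combination of $b_1,\dots,b_T$ has norm at most $5\tau$.
\end{lemma}

\begin{proof}
Let $Z_t$ be the average of $\pi_t$ over the unit ball, so that $Z_1=1$. At least a third of the mass of $\pi_t$ satisfies $\ip{w,a_t}\le2\tau$, and on this set $\pi_{t+1}\le\pi_t/e$. Hence $Z_{t+1}\le(1-\frac{1-1/e}{3})Z_t\le e^{-1/5}Z_t$, which gives $Z_{T+1}\le e^{-T/5}$.

Suppose the conclusion fails. By separation, there is a unit vector $w^*$ with $\ip{w^*,b_t}\ge5\tau$ for all $t$. The ball of radius $\tau/\sqrt K$ around $\frac45w^*$ lies in the unit ball, and each $w$ in it satisfies $\ip{w,b_t}\ge3\tau$ for all $t$. For such $w$, Cauchy--Schwarz gives
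\[
-\log\pi_{T+1}(w)\le\frac1\tau\sum_{t}|\ip{w,\zeta_t}|\le\frac{\sqrt T}{\tau}\cdot\frac{\tau\sqrt T}{10}=\frac T{10}.
\]
Thus $(\tau/\sqrt K)^Ke^{-T/10}\le Z_{T+1}\le e^{-T/5}$, which contradicts the assumption on $T$.
\end{proof}

\section{Algorithms for Private Constrained Group-Objective Optimization}

\subsection{Exponential Sampling}

We begin with pure privacy. This subsection is not used in the rest of the paper.

\begin{theorem}\label{thm:exp}
Suppose either that $\calC\subset\reals^P$ is a convex body, $\ell$ is coordinatewise convex in $c$, and $f,g$ are non-decreasing; or that $\calC$ is finite and $P=\log|\calC|$. Then an $(\eps,0)$-private algorithm solves deterministic CGOO whenever $\alpha\ge C\Delta(P+\log(2K/\alpha))/\eps$. For average losses, this condition reads
\[
n\ge C\sqrt K\,\frac{P+\log(2K/\alpha)}{\eps\alpha}.
\]
\end{theorem}

\begin{proof}
Put $h_v(c)=\max\{f(\ell(c,D))-v,\;g(\ell(c,D))\}$ and $\phi(v)=\min_ch_v(c)$. Both have sensitivity $\Delta$. The function $\phi$ is $1$-Lipschitz, and $\phi(v)\le0$ for all $v\ge\opt$. The interval $[f(0)-\sqrt K-1,\,f(0)+\sqrt K]$ contains $\opt$, and $\phi\ge1$ at its left endpoint. So a grid of spacing at most $\alpha/8$ on this interval contains a point with $|\phi(v)-\alpha/2|\le\alpha/8$.

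We apply Lemma~\ref{lem:em} twice, each time with parameters $\eps/2$ and $\beta=1/20$. First we find a grid point $v$ with $|\phi(v)-\alpha/2|\le\alpha/4$. Then $\phi(v)>0$, and therefore $v<\opt$. Next we minimize $h_v$, which is convex in the first case of the theorem, to within $\alpha/4$. The result satisfies $h_v(\tilde c)\le\alpha$, which gives both required inequalities.
\end{proof}

For classification losses we may keep one classifier for each labeling of the public features. Sauer's lemma then gives $P=O(d\log(2n))$.

\subsection{Linear Optimization Based Algorithm with a Private Oracle}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\lopt,\ \ell,\ f,\ g,\ D,\ \Delta,\ \alpha,\ \rho$}
Set $\tau=\alpha/10$, \ $T=\lfloor10K\log(\sqrt K/\tau)\rfloor+1$, \ $s^2=3T\Delta^2/(2\rho)$\;
\For{$t=1,\dots,T$}{
Compute a center $w_t$ of the density $\pi_t$ in~\eqref{eq:pi}\;
Call $\lopt$ on $w_t$ to obtain $c_t$\;
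$\tilde\ell_t=\ell(c_t,D)+\zeta_t$, where $\zeta_t\sim\calN(0,s^2I)$\;
$S_t=\{z\in[0,1]^K:\ip{w_t,\tilde\ell_t-z}\le2\tau\}$\;
Find $z_t\in S_t$ with $g(z_t)\le\tau$ and $f(z_t)\le\tau+\min\{f(z):z\in S_t,\ g(z)\le0\}$ (if this program is infeasible, any $z_t\in[0,1]^K$ is allowed)\;
$a_t=\tilde\ell_t-z_t$\;
}
Apply Lemma~\ref{lem:mix} with budget $\rho/3$ to the columns $b_t=\ell(c_t,D)-z_t$ to obtain $\bar\mu$\;
\Return the decision $\tilde c$ that plays $c_t$ with probability $\bar\mu_t$\;
\caption{Private CGOO by soft cuts.}\label{alg:cgoo}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Let $\calC$ be any decision set, let $\ell$ have sensitivity $\Delta$, and let $T=O(K\log(2K/\alpha))$ be as in Algorithm~\ref{alg:cgoo}. Suppose that $\alpha\ge C\Delta\sqrt{T/\rho}\,\log T$. Given an $\lopt(\frac{\rho}{3T},\frac{\alpha}{10},\frac1{100T})$ oracle, Algorithm~\ref{alg:cgoo} is $\rho$-zCDP and solves CGOO. It makes $T$ oracle calls and runs in polynomial time.
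\end{theorem}

\begin{proof}
The oracle calls, the vectors $\tilde\ell_t$, and the computation of $\bar\mu$ each use a total budget of $\rho/3$. Every other step, including the choice of $w_t$ and $z_t$, is post-processing. This proves privacy. The points $z_t$ come from $K$-dimensional convex programs solved to additive accuracy $\tau$, so they can be found in polynomial time.

For accuracy, each of the following events fails with probability at most $1/100$.
\begin{enumerate}
\item Every $w_t$ is a center.
\item Every oracle answer is $\tau$-accurate.
\item $|\ip{w_t,\zeta_t}|\le\tau$ for all $t$. This holds because $\zeta_t$ is independent of $w_t$ and $s=O(\tau/(C\log T))$.
\item The matrix with columns $\zeta_t$ has norm at most $\tau\sqrt T/10$. This follows from Markov's inequality, since its entries are i.i.d.\ Gaussian and so its expected norm is at most $s(\sqrt K+\sqrt T)\le2s\sqrt T$.
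\end{enumerate}
Assume that all four hold. Let $z^*$ be the loss vector of an optimal randomized decision. Then
\[
\ip{w_t,z^*}\ge\min_{c\in\calC}\ip{w_t,\ell(c,D)}\ge\ip{w_t,\ell(c_t,D)}-\tau\ge\ip{w_t,\tilde\ell_t}-2\tau ,
\]
so $z^*\in S_t$. Consequently $f(z_t)\le\opt+\tau$, $g(z_t)\le\tau$ and $\ip{w_t,a_t}\le2\tau$ for all $t$. By Lemma~\ref{lem:cuts}, some convex combination of the $b_t$ has norm at most $5\tau$.

With $J=\lceil CK\log T/\tau^2\rceil$ iterations, the expected excess in Lemma~\ref{lem:mix} is at most $\tau/20$. Hence $\norm{\sum_t\bar\mu_tb_t}\le6\tau$, except with probability $1/20$. In that case $\ell(\tilde c,D)$ is within $6\tau$ of $\bar z=\sum_t\bar\mu_tz_t$. By convexity, $f(\bar z)\le\opt+\tau$ and $g(\bar z)\le\tau$. Since $f$ and $g$ are $1$-Lipschitz, $\tilde c$ meets both requirements with error $7\tau\le\alpha$. The total failure probability is at most $9/100$.
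\end{proof}

\begin{lemma}\label{lem:mix}
Let $A=A(D)\in\reals^{K\times T}$, where $T\ge\max\{K,2\}$. Suppose that each column has norm at most $\sqrt K$ and sensitivity $\Delta$. For any $J\ge1$, a $\rho$-zCDP algorithm with $J$ iterations returns a probability vector $\bar\mu$ such that
\[
\E\norm{A\bar\mu}-\min_\mu\norm{A\mu}=O\Big(\sqrt{K\log T/J}+\Delta\sqrt{T/\rho}\,\log T\Big),
\]
where the minimum is over probability vectors.
\end{lemma}

\begin{proof}
Start with $w_1=0$ and with $\mu_1$ uniform. In iteration $i$, release
\[
p_i=A\mu_i+\calN(0,s_1^2I),\qquad r_i=A^\top w_i+\calN(0,s_2^2I),
\]
where $s_1^2=J\Delta^2/\rho$ and $s_2^2=Ts_1^2$. Update $w_i$ by projected gradient ascent on the unit ball with gain $p_i$, and update $\mu_i$ by exponential weights with loss $r_i$. The two releases have sensitivities $\Delta$ and $\Delta\sqrt T$, so each is $\rho/(2J)$-zCDP. Return $\bar\mu=\frac1J\sum_i\mu_i$.

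Let $\mu^*$ be a minimizer. For step sizes $\eta_1,\eta_2$, the standard regret bounds (see~\cite{NJLS09}) hold for every realization of the noise:
\begin{align*}
\Big\|\sum_ip_i\Big\|-\sum_i\ip{w_i,p_i}&\le\frac1{2\eta_1}+\frac{\eta_1}2\sum_i\norm{p_i}^2,\\
\sum_i\ip{\mu_i-\mu^*,r_i}&\le\frac{\log T}{\eta_2}+\frac{\eta_2}2\sum_i\norm{r_i}_\infty^2 .
\end{align*}
We have $\E\ip{w_i,p_i}=\E\ip{\mu_i,r_i}$ and $\E\ip{\mu^*,r_i}\le\norm{A\mu^*}$. Jensen's inequality applied to the noise bounds $\E\norm{\sum_ip_i-JA\bar\mu}$ by $s_1\sqrt{KJ}$. Also $\E\norm{p_i}^2\le K+Ks_1^2$ and $\E\norm{r_i}_\infty^2=O(K+s_2^2\log T)$. Add the two inequalities, take expectations, optimize the step sizes, and divide by $J$. This gives
\[
\E\norm{A\bar\mu}-\norm{A\mu^*}=O\Big(\sqrt{(K+Ks_1^2)/J}+\sqrt{(K+s_2^2\log T)\log T/J}\Big).
\]
Substituting $s_1$ and $s_2$ completes the proof.
\end{proof}

\subsection{Linear Optimization Based Algorithm with a Non-Private Oracle}

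We now construct the private oracle. We state the construction for a general selection problem.

\begin{theorem}\label{thm:select}
Let $V\subseteq\{\pm1\}^m$ be a public nonempty set, and put $R=\max\{1,\log|V|\}$. Let $q_D:V\to\reals$ be any score such that $q_D(c)$ has sensitivity $\Delta$ for each $c$. Suppose that we can evaluate $q_D$, evaluate
\[
h_D(u)=\max_{c\in V}\,[\,q_D(c)+\ip{u,c}\,]\qquad(u\in\reals^m),
\]
and find a maximizer of any linear function on $V$. Then for all $\rho>0$ and $\beta\in(0,1)$, a $\rho$-zCDP algorithm returns $\tilde c\in V$ such that, with probability at least $1-\beta$,
\[
q_D(\tilde c)\ge\max_{c\in V}q_D(c)-O\Big(\frac{\Delta}{\sqrt\rho}\,R\,\log^4(2m)\log\frac2\beta\Big).
\]
It uses $O(m^5\log^2(2m)\log(2/\beta))$ of these operations and polynomial additional time.
\end{theorem}

We defer the proof to the next subsection and first deduce our main result.

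\begin{theorem}[Main Theorem]\label{thm:main}
Let $\calC$ have VC dimension at most $d$, let $\ell$ be a classification loss of sensitivity $\Delta$, and let $\eps,\delta\in(0,1]$. Put $\Lambda=\log^5(2n)\log^{3/2}(2K/\alpha)\sqrt{\log(e/\delta)}$. If
\[
\alpha\ge C\Lambda\,\frac{\Delta\sqrt K\,d}{\eps},
\]
then an $(\eps,\delta)$-differentially private algorithm solves CGOO in polynomial time given a $\cs$ oracle. For average losses, the condition is $n\ge C\Lambda Kd/(\eps\alpha)$. It holds for all $n\ge n_0$, where $n_0=\tilde O\big(\frac{Kd}{\eps\alpha}\big)$.
\end{theorem}

\begin{proof}
Let $V\subseteq\{\pm1\}^n$ be the set of labelings of the public features by $\calC$. By Sauer's lemma, $R=O(d\log(2n))$. For $\norm w\le1$, the score $q_D(c)=-\ip{w,\ell(c,D)}$ has sensitivity $\Delta$ and is affine in the labeling. So each value of $h_D$ takes one $\cs$ call. The selected labeling is turned into a classifier by one more call, with that labeling as the weight vector. This last call is post-processing.

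Take $\rho$ from~\eqref{eq:rho}. Theorem~\ref{thm:select} then provides an $\lopt(\frac\rho{3T},\tau,\frac1{100T})$ oracle with
\[
\tau=O\big(\Delta\sqrt{T/\rho}\;d\log^5(2n)\log T\big).
\]
Recall that $T=O(K\log(2K/\alpha))$, and so $\log T=O(\log(2K/\alpha))$. Our assumption therefore implies both $\tau\le\alpha/10$ and the hypothesis of Theorem~\ref{thm:reduction}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:select}}

Set
\[
L=\lceil3\log_2m\rceil+30,\qquad B=8L^2,\qquad \lambda_j=2^j/m,\qquad N=4m^22^L,
\]
and put $r=\lceil\log_2(2/\beta)\rceil$ and $\kappa=\sqrt{\rho/r}/(2L)$. We work with the rescaled score $q=(\kappa/\Delta)q_D$ and with
\[
h(u)=\max_{c\in V}[q(c)+\ip{u,c}]=(\kappa/\Delta)\,h_D(\Delta u/\kappa).
\]
For each fixed $u$, the value $h(u)$ has sensitivity $\kappa$. Algorithm~\ref{alg:select} reads the data only through the following subroutine.

\medskip\noindent
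$\probe(u,\lambda)$: Draw an $m\times N$ standard Gaussian matrix $\Xi$ with columns $\xi_k$. If $\norm\Xi\le2\sqrt N$, set
\[
v=\frac1N\sum_{k=1}^N\frac{h(u+\sqrt\lambda\,\xi_k)-h(u-\sqrt\lambda\,\xi_k)}{2\sqrt\lambda}\,\xi_k .
\]
Otherwise set $v=0$. Return $y=v+\gamma/\sqrt\lambda$, where $\gamma\sim\calN(0,I)$ is fresh.
\medskip

\begin{algorithm}[ht]
\DontPrintSemicolon
Draw $a_0\sim\calN(0,B\lambda_0I)$\;
\For{phase $i=0,\dots,L-1$}{
$u=0$\;
\For{$j=0,\dots,i$}{
$y=\probe(a_i+u,\lambda_j)$\;
$u=\lambda_{j+1}\,y$\;
}
$a_{i+1}=u+\calN(0,(B-2)\lambda_{i+1}I)$\;
}
\Return a point of $\argmax_{c\in V}\ip{y,c}$\;
\caption{One run of oracle-efficient private selection.}\label{alg:select}
\end{algorithm}

For the analysis only, we attach to each call $\probe(u,\lambda)$ a \emph{witness}
\[
X=\argmax_{c\in V}\,[\,q(c)+\ip{u+\sqrt\lambda\,\xi',c}\,],
\]
where $\xi'\sim\calN(0,I)$ is fresh. The maximizer is almost surely unique. The algorithm never uses $X$.

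\begin{lemma}\label{lem:probe}
Each call to $\probe$ is $2\kappa^2$-zCDP. For every random vector $b$ that is determined before the call,
\[
\E\norm{X-v}^2\le\E\norm{X-b}^2+1/\lambda_L .
\]
\end{lemma}

\begin{proof}
Fix $\Xi$, which is independent of the data. Between neighboring datasets, each numerator in the definition of $v$ changes by at most $2\kappa$. So $v$ changes by at most $2\sqrt N\cdot2\kappa\sqrt N/(2N\sqrt\lambda)=2\kappa/\sqrt\lambda$. The added noise has variance $1/\lambda$, which gives $2\kappa^2$-zCDP.

Now condition on everything before the call, and let $\bar X=\E X$. The function $h$ is $\sqrt m$-Lipschitz, and its gradient equals the maximizer almost everywhere. By Gaussian integration by parts, each summand in the definition of $v$ has mean $\E\nabla h(u+\sqrt\lambda\,\xi_k)=\bar X$. Its second moment is at most $m\,\E\norm{\xi_k}^4\le3m^3$.

If $\norm\Xi>2\sqrt N$, then $\norm{\Xi\Xi^\top/N-I}_F^2>9$. This squared Frobenius norm has mean $m(m+1)/N$, so the event has probability at most $m^2/N$. On this event, $\norm{v-\bar X}^2\le m$. Altogether,
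\[
\E\norm{v-\bar X}^2\le4m^3/N=1/\lambda_L .
\]
Since $X$ and $v$ are conditionally independent, $\E\norm{X-v}^2=\E\norm{X-\bar X}^2+\E\norm{v-\bar X}^2$. The first term on the right is at most $\E\norm{X-b}^2$.
\end{proof}

Fix $D$, and let $G(c)=\max_Vq-q(c)$. Put $b_0=0$. For $i\ge1$, let $b_i$ be the vector $v$ in the last call of phase $i-1$. Since $\lambda_i^2/\lambda_{i-1}=2\lambda_i$, we have
\begin{equation}\label{eq:tilt}
a_i=\lambda_ib_i+\sqrt{B\lambda_i}\;\xi,\qquad\text{where }\xi\sim\calN(0,I)\text{ is independent of }b_i .
\end{equation}
We measure progress by
\[
\Psi_i=\E\min_{c\in V}\Big[G(c)+\frac{\lambda_i}2\norm{c-b_i}^2\Big].
\]
This is small when $b_i$ is close to a good point of $V$, and $\Psi_0=1/2$. The next lemma shows that $\Psi_i$ grows slowly, even though $\lambda_i$ doubles in each phase.

\begin{lemma}\label{lem:phase}
Let $X$ be the witness of the last call in phase $i$. Then
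\[
\Psi_{i+1}\le\E\big[G(X)+\lambda_i\norm{X-b_{i+1}}^2\big]\le(1+1/L)\Psi_i+10L^2R .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\lambda_{i+1}/2=\lambda_i$. For the second, let $X_j,v_j,\gamma_j,\xi'_j$ be the variables of call $j$ in phase $i$. Thus $X=X_i$ and $b_{i+1}=v_i$. All expectations below are unconditional.

Let $\sigma=\sqrt{B\lambda_i}$. With $\xi$ as in~\eqref{eq:tilt}, define
\[
p(c)=-G(c)-\frac{\lambda_i}2\norm{c-b_i}^2+\sigma\ip{\xi,c-b_i},\qquad\Gamma(c)=\max_Vp-p(c)\ge0 .
\]
All points of $V$ have the same norm. Hence $q(c)+\ip{a_i,c}$ and $-\Gamma(c)$ differ by a quantity that does not depend on $c$.

\medskip\noindent\emph{Step 1: further noise has only a second-order effect.}
Let $F(s)$ be the value of $\E\max_Vp$ when $\sigma$ is replaced by $s$. The function $F$ is convex and even, so $F(s)\ge F(0)=-\Psi_i$. Since $G\ge0$, Lemma~\ref{lem:gauss} gives $F(2\sigma)\le4BR$.

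Let $Z\sim\calN(0,t^2I)$ be independent of $(b_i,\xi)$, where $t^2\le3\sigma^2$. Convexity of $F$ on $[\sigma,2\sigma]$ gives
\begin{equation}\label{eq:second}
\begin{split}
\E\max_{c\in V}[\ip{Z,c}-\Gamma(c)]&=F\big(\sqrt{\sigma^2+t^2}\big)-F(\sigma)\\
&\le\frac{\sqrt{\sigma^2+t^2}-\sigma}{\sigma}\,(4BR+\Psi_i)\le Mt^2,
\end{split}
\end{equation}
where
\[
M=\frac{4BR+\Psi_i}{2B\lambda_i}\ge\frac1{\lambda_L}.
\]
If $t^2\le3\lambda_i$, we may apply~\eqref{eq:second} to $2Z$, because $B\ge4$. So every random point $Y\in V$, even one that depends on $Z$, satisfies
\begin{equation}\label{eq:corr}
\E\ip{Z,Y}\le\tfrac12\E\Gamma(Y)+2Mt^2 .
\end{equation}
We will use this to bound the potential
\[
Q_j=\E\norm{X_j-v_j}^2+\E\Gamma(X_j)/\lambda_j .
\]

\medskip\noindent\emph{Step 2: $Q_0\le31M$.}
Let $c^*$ maximize $p$, so that $\Gamma(c^*)=0$. The witness $X_0$ maximizes $\ip{Z,c}-\Gamma(c)$ for $Z=\sqrt{\lambda_0}\,\xi'_0$. Comparing it with $c^*$, which is independent of $Z$, gives $\E\Gamma(X_0)\le\E\ip{Z,X_0}$. By~\eqref{eq:corr}, it follows that $\E\Gamma(X_0)\le4M\lambda_0$.

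Now apply~\eqref{eq:second} to a fresh $Z'\sim\calN(0,\lambda_0I)$, and keep only the two candidates $c^*$ and $X_0$ in the maximum. This gives
\[
5M\lambda_0\ge\E\max\{\ip{Z',c^*},\ip{Z',X_0}\}=\sqrt{\frac{\lambda_0}{2\pi}}\;\E\norm{X_0-c^*}.
\]
Since $\norm{X_0-c^*}\le2\sqrt m$ and $\lambda_0=1/m$, we obtain $\E\norm{X_0-c^*}^2\le10\sqrt{2\pi}\,M\le26M$. Lemma~\ref{lem:probe} with $b=c^*$ now gives $Q_0\le26M+M+4M$.

\medskip\noindent\emph{Step 3: $Q_{j+1}\le Q_j+13M$ for $j<i$.}
Write $\lambda=\lambda_{j+1}=2\lambda_j$. The witness $X_{j+1}$ minimizes
\[
\Gamma(c)+\frac\lambda2\norm{c-v_j}^2-\ip{Z,c},\qquad\text{where } Z=\frac{\lambda}{\sqrt{\lambda_j}}\,\gamma_j+\sqrt\lambda\,\xi'_{j+1}\sim\calN(0,3\lambda I).
\]
The vector $Z$ is independent of $(b_i,\xi,v_j,X_j)$, so $\E\ip{Z,X_j}=0$. Comparing $X_{j+1}$ with $X_j$ and applying~\eqref{eq:corr}, we obtain
\[
\E\Gamma(X_{j+1})+\frac\lambda2\E\norm{X_{j+1}-v_j}^2\le\E\Gamma(X_j)+\frac\lambda2\E\norm{X_j-v_j}^2+\frac12\E\Gamma(X_{j+1})+6M\lambda .
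\]
Rearrange and multiply by $2/\lambda=1/\lambda_j$ to get
\[
\E\Gamma(X_{j+1})/\lambda+\E\norm{X_{j+1}-v_j}^2\le Q_j+12M .
\]
Lemma~\ref{lem:probe} with $b=v_j$ completes this step.

\medskip\noindent\emph{Step 4: returning to the original score.}
Steps 2 and 3 give $Q_i\le(31+13L)M\le16LM$. Since $B=8L^2$, this means that $\lambda_iQ_i\le32LR+\Psi_i/L$. By the definition of $\Gamma$,
\[
G(X_i)=\Gamma(X_i)-\max_Vp+\Big[\sigma\ip{\xi,X_i-b_i}-\frac{\lambda_i}2\norm{X_i-b_i}^2\Big].
\]
We have $\E\max_Vp=F(\sigma)\ge-\Psi_i$. By Lemma~\ref{lem:gauss}, the bracket has expectation at most $BR$. Therefore
\[
\E\big[G(X_i)+\lambda_i\norm{X_i-v_i}^2\big]\le\Psi_i+BR+\lambda_iQ_i\le(1+1/L)\Psi_i+(8L^2+32L)R .
\]
Finally, $32L\le2L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $X,v,y$ belong to the last call of Algorithm~\ref{alg:select}. Iterating Lemma~\ref{lem:phase} over the $L$ phases gives
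\[
\E\big[G(X)+\lambda_{L-1}\norm{X-v}^2\big]\le e\big(\tfrac12+10L^3R\big)\le30L^3R .
\]
Using $R\le m$, $m^3\le2^{L-30}$ and $L\ge30$, we get
\[
\E\norm{y-X}^2\le\frac{30L^3R+m}{\lambda_{L-1}}\le\frac{62L^3m^2}{2^L}\le62L^32^{-L/3-20}\le\frac14 .
\]
By Markov's inequality, with probability at least $1/2$ we have both $G(X)\le120L^3R$ and $\norm{y-X}<1$. The algorithm returns the point of $V$ nearest to $y$, and distinct points of $V$ are at distance at least $2$. So on this event it returns $X$. In terms of $q_D$, the error of $X$ is at most
\[
120L^3R\,\Delta/\kappa=240L^4R\,\Delta\sqrt{r/\rho}.
\]

Run Algorithm~\ref{alg:select} independently $r$ times. At least one run succeeds, except with probability $\beta/2$. The runs make at most $rL^2$ calls to $\probe$, and the input of each call is computed from earlier outputs and independent noise. By Lemma~\ref{lem:probe}, the runs together use a budget of at most $2rL^2\kappa^2=\rho/2$.

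Choose among the $r$ outputs using Lemma~\ref{lem:em} with privacy parameter $\sqrt\rho$. This uses the remaining budget $\rho/2$. Except with probability $\beta/2$, it loses a further $2\Delta\log(2r/\beta)/\sqrt\rho$. Each call to $\probe$ evaluates $h_D$ at most $2N=O(m^5)$ times, which gives the stated operation count.
\end{proof}

\section{Lower Bounds for Private Constrained Group-Objective Optimization}

We construct a constraint that forces the output to mix $\Omega(K)$ orthogonal classifiers. If those classifiers are also accurate, the mixture is more strongly correlated with the sensitive attributes than privacy allows.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $d\ge2\log_2K$ be integers. Let $0<\alpha\le1/(40\sqrt K)$, $0<\eps\le1/100$ and $0\le\delta\le\eps$. There are a class of VC dimension at most $d$, an average classification loss, functions $f,g$, and a list of $n=\Omega\big(\frac{Kd}{\eps\alpha}\big)$ public features for which no algorithm that is $(\eps,\delta)$-private in the sensitive attributes solves CGOO.
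\end{theorem}

\begin{proof}
Let $k$ be the largest power of two with $2k\le K$, and let $H\in\{\pm1\}^{k\times k}$ satisfy $HH^\top=kI$. Put
\[
b=d-\log_2k\ge d/2,\qquad t=\Big\lfloor\frac1{100\eps}\Big\rfloor,\qquad n=2k\Big\lfloor\frac{tb}{40\alpha}\Big\rfloor .
\]
Then $n=\Omega(Kd/(\eps\alpha))$ and $2tbk\le n\le tbk/(20\alpha)$.

\medskip\noindent\emph{The instance.}
The domain consists of points $x_{ir}$ and $x'_r$, for $i\in[b]$ and $r\in[k]$, together with a dummy point. For each $j\in[k]$ and $s\in\{\pm1\}^b$, there is a classifier with
\[
c_{j,s}(x_{ir})=s_iH_{jr},\qquad c_{j,s}(x'_r)=H_{jr},
\]
which labels the dummy point $1$. There are at most $2^d$ classifiers, so the VC dimension is at most $d$.

For $a\in\{\pm1\}^{b\times k}$, the dataset $D_a$ has $t$ rows with feature $x_{ir}$ and sensitive attribute $a_{ir}$, for each $(i,r)$. It has $n/(2k)$ rows with feature $x'_r$, for each $r$. The remaining rows are dummies. All other attributes and all labels are fixed. The per-example losses are as follows.
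\begin{itemize}
\item On a row with feature $x_{ir}$ and attribute $a_{ir}$, each of the first $k$ coordinates is $(1-a_{ir}c(x_{ir}))/2$.
\item On a row with feature $x'_r$, coordinate $k+l$ is $(1+H_{lr}c(x'_r))/2$, for each $l\in[k]$.
\item Every other entry is $1/2$.
\end{itemize}
Define the convex $1$-Lipschitz functions
\[
f(z)=\frac1{\sqrt k}\sum_{l=1}^kz_l,\qquad g(z)=\Big(\sum_{l=1}^k\big(z_{k+l}-\tfrac12-\tfrac1{4k}\big)^2\Big)^{1/2}.
\]
For a randomized decision, let $\mu_j$ be the probability that its first index is $j$, and let $p_{ir}=\E\,c(x_{ir})$. We view $a$ and $p$ as vectors in $\reals^{bk}$. By orthogonality of $H$, coordinate $k+l$ of the loss vector equals $\frac12+\frac{\mu_l}4$. Hence
\begin{equation}\label{eq:fg}
f=\sqrt k\Big(\frac12-\frac{t\ip{a,p}}{2n}\Big),\qquad g=\frac14\Big\|\mu-\frac1k\mathbf 1\Big\| .
\end{equation}
If $g\le\alpha$, then $\norm\mu^2\le1/k+16\alpha^2\le2/k$. We can write $p_{ir}=\sum_j\theta_{ij}H_{jr}$ with $|\theta_{ij}|\le\mu_j$. So $g\le\alpha$ implies $\norm p^2\le bk\norm\mu^2\le2b$.

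Suppose that a private algorithm solves CGOO, and run it on $D_a$ for a uniformly random $a$. Let $\hat p$ be the vector $p$ of its output if that output has $g\le\alpha$, and let $\hat p=0$ otherwise. By~\eqref{eq:fg}, this test does not involve $a$, so $\hat p$ is also private. We always have $\norm{\hat p}^2\le2b$, and thus $|\ip{a,\hat p}|\le\sqrt2\,b\sqrt k$.

\medskip\noindent\emph{Accuracy forces correlation.}
Consider the decision that picks $j$ uniformly and sets $s_i$ to the sign of $\sum_rH_{jr}a_{ir}$. It has $g=0$, and its value of $\ip{a,p}$ is
\[
U(a)=\frac1k\sum_{i,j}\Big|\sum_rH_{jr}a_{ir}\Big|\ge0 .
\]
By H\"older's inequality, a sum $S$ of $k$ independent signs satisfies $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{k/3}$. So $\E U(a)\ge b\sqrt{k/3}$. Whenever the algorithm succeeds, \eqref{eq:fg} gives
\[
\ip{a,\hat p}\ge U(a)-\frac{2n\alpha}{t\sqrt k}\ge U(a)-\frac{b\sqrt k}{10}.
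\]
For every $a$, the algorithm succeeds with probability at least $9/10$. Therefore
\begin{equation}\label{eq:big}
\E\ip{a,\hat p}\ge\Big(\frac{9}{10\sqrt3}-\frac1{10}-\frac{\sqrt2}{10}\Big)b\sqrt k>\frac{b\sqrt k}4 .
\end{equation}

\medskip\noindent\emph{Privacy limits correlation.}
Changing one row moves the output distribution by at most $\eps+\delta$ in total variation. Let $P_+$ and $P_-$ be the laws of $\hat p_{ir}$ given $a_{ir}=1$ and $a_{ir}=-1$. Their total variation distance is at most $t(\eps+\delta)\le1/50$. By Cauchy--Schwarz,
\[
\E[a_{ir}\hat p_{ir}]=\frac12\int y\,\mathrm d(P_+-P_-)\le\frac12\Big(\int y^2\,\mathrm d(P_++P_-)\Big)^{1/2}\Big(\frac2{50}\Big)^{1/2}=\Big(\frac{\E\hat p_{ir}^2}{50}\Big)^{1/2}.
\]
Summing over $(i,r)$ and applying Cauchy--Schwarz again gives $\E\ip{a,\hat p}\le\sqrt{bk\cdot2b/50}=b\sqrt k/5$. This contradicts~\eqref{eq:big}.
\end{proof}

On this instance, $\norm\mu^2\le2/k$ forces every solution to mix at least $k/2>K/8$ classifiers. So the $\tilde O(K)$ calls in Theorem~\ref{thm:reduction} are also nearly optimal among reductions that return a mixture of the oracle's answers.

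\section{Reductions Approach to Fair and Private Learning}

\subsection{Satisfying Equalized Odds}

Let $\calY=\{\pm1\}$, and let $n_{ay}$ be the number of rows with attribute $a$ and label $y$. Let $r_{ay}(c)$ be the expected fraction of those rows on which $c$ predicts $1$. A randomized classifier satisfies \emph{$\gamma$-equalized odds}~\cite{HPS16,JKM19} if $|r_{ay}(c)-r_{a'y}(c)|\le\gamma$ for all $a,a',y$.

\begin{corollary}\label{cor:eo}
Let $\calC$ have VC dimension at most $d$, let $\gamma\ge0$, and let $q,\alpha,\eps,\delta\in(0,1]$. For all $n\ge n_0$, where $n_0=\tilde O\big(\frac{\sqrt{|\calA|}\,d}{q\eps\alpha}\big)$, there is an $(\eps,\delta)$-private algorithm that runs in polynomial time given a $\cs$ oracle and has the following guarantee. Suppose that every $n_{ay}$ is at least $qn$, and that some randomized classifier satisfies $\gamma$-equalized odds. Then, with probability at least $9/10$, the output satisfies $(\gamma+\alpha)$-equalized odds, and its empirical error is at most $\alpha$ above that of the best such classifier.
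\end{corollary}

\begin{proof}
Use $K=2|\calA|+1$ coordinates: the empirical error $\ell_0$, and
\[
\ell_{ay}(c,D)=\frac{|\{i:a_i=a,\ y_i=y,\ c(x_i)=1\}|}{\max\{n_{ay},\,qn\}} .
\]
These are affine in the labeling, and $\ell_{ay}=r_{ay}$ whenever $n_{ay}\ge qn$. Adding a row to a cell raises the numerator and the denominator by amounts in $[0,1]$. Since the ratio lies in $[0,1]$, it changes by at most $1/(qn)$. Changing one row affects $\ell_0$ and at most two cells. So $\Delta\le2/(qn)$ on all datasets. Now apply Theorem~\ref{thm:main} with accuracy $\alpha/\sqrt2$ to
\[
f(z)=z_0,\qquad g(z)=\frac1{\sqrt2}\Big(\max_{a,a',y}|z_{ay}-z_{a'y}|-\gamma\Big). \qedhere
\]
\end{proof}

\subsection{Learning with Public Unlabeled Data}

In this subsection, entire private rows are protected, including their features.

\begin{corollary}\label{cor:semi}
Let $\calC$ have VC dimension at most $d$, and let $\alpha,\eps,\delta\in(0,1]$. Suppose that we have $m=\lceil Cd\log(2/\alpha)/\alpha\rceil$ public unlabeled examples and
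\[
n\ge C\Big(\frac d{\alpha^2}+\frac{d\log^5(2m)\sqrt{\log(e/\delta)}}{\eps\alpha}\Big)
\]
private labeled examples, all drawn independently from the same population. Then an $(\eps,\delta)$-private algorithm, running in polynomial time given a $\cs$ oracle, returns $\tilde c\in\calC$ whose population error is within $\alpha$ of the best in $\calC$ with probability at least $9/10$.
\end{corollary}

\begin{proof}
As in~\cite{ABM19}, we select among the labelings of the public points. Let $V\subseteq\{\pm1\}^m$ be the set of these labelings, so that $R=O(d\log(2m))$. For $v\in V$, let $-q_D(v)$ be the least empirical error on $D$ of a classifier with labeling $v$. This score has sensitivity $1/n$. Each value $h_D(u)$ takes one $\cs$ call on the private and public points together. Moreover $q_D(v)=h_D(v)-m$, because $q_D$ takes values in $[-1,0]$.

By Theorem~\ref{thm:select} and~\eqref{eq:rho}, with probability at least $0.99$ we privately find a labeling $\tilde v$ whose score is within $\alpha/4$ of the maximum. One $\cs$ call on the public points alone then gives a classifier $\tilde c$ with labeling $\tilde v$.

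By the standard uniform convergence and $\eps$-net theorems~\cite{SB14}, both of the following hold with probability at least $0.98$. Every empirical error is within $\alpha/8$ of the corresponding population error $\err$. Any two classifiers that agree on the public points disagree on a set of probability at most $\alpha/4$. Let $c'$ attain the minimum in the definition of $q_D(\tilde v)$. Then $\err(\tilde c)\le\err(c')+\alpha/4\le\inf_{c\in\calC}\err(c)+3\alpha/4$.
\end{proof}

\section{Conclusion}

In the parameter range of Theorem~\ref{thm:lower}, private CGOO over randomized classifiers has worst-case sample complexity $\tilde\Theta(Kd/(\eps\alpha))$, and a reduction to non-private cost-sensitive classification attains it. Several questions remain open. Our lower bound does not cover $\alpha\gg1/\sqrt K$, and we have not shown that the bound for equalized odds is tight. The oracle-efficient algorithm does not provide pure differential privacy. It also makes $\tilde O(Kn^5)$ calls to an exact oracle, and it would be useful to reduce this number and to tolerate heuristic solvers.

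\end{document}
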